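# Counting the Knots of the Graph Fused Lasso via Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph fused Lasso groups the nodes of a network into clusters by penalizing total variation. Its solution is piecewise linear in the regularization parameter, and clusters merge or split at the knots of this path. We determine the worst-case number of knots up to a constant factor. An unweighted graph with $N$ nodes and $E$ edges has at most $2(N-1)E$ knots, whereas the previous general bound was exponential. The order $NE$ is attained at every edge density, and the order $N^2$ is attained on the square image grid. Both bounds come from the network flows that certify the clusters. We also compute the whole path with $O(NE)$ minimum cuts and extend the upper bound to the total variation gradient flow.

## I. Introduction

Signals on a network, such as pixel intensities or disease rates of neighbouring districts, are often nearly constant over clusters of nodes. A standard estimator for such signals is least squares with a total variation (TV) penalty, known as the graph fused Lasso, TV denoising or network Lasso. A parameter $\lambda$ sets the resolution of the clustering. Since a good $\lambda$ is rarely known in advance, path algorithms compute the solution for all $\lambda$ [2], [3], [4]. They must visit every *knot*, that is, every point where the path changes direction.

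On an unweighted chain or complete graph, clusters only merge, so there are at most $N-1$ knots [5], [6]. On other graphs, clusters can also split and merge again [2]. To our knowledge, no polynomial bound on the number of knots was known for general unweighted graphs, or even for the two-dimensional grid. Counting sign patterns gives an exponential bound, and for the ordinary Lasso exponentially many knots do occur [7].

The nearest earlier result is due to Bento, Furmaniak and Ray [8]. They show that the worst case for a *weighted chain* is $\Theta(N^2)$. Our results cover arbitrary topologies and partially labeled graphs.

Our approach is related to Jung's analysis of TV minimization in partially labeled stochastic block models [1]. There, a cluster is certified by a circulation that absorbs prescribed flows on its boundary. We follow a similar certificate as $\lambda$ varies. Since boundary edges are saturated, the flow out of each level set is an integer multiple of $\lambda$. This gives a convex potential with integer slopes, and hence the upper bound. For the lower bound, we choose data whose certificate almost saturates *every* edge, so that clusters form and break under very small changes of $\lambda$.

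This paper contributes:

- the bound $2(M-1)W$ on the number of knots, for $M$ labeled nodes and integer edge weights with sum $W$;
- matching lower bounds for unweighted graphs of every density and for square grids;
- a polynomial bound for computing the path on unweighted graphs, and a bound on the knots of the TV gradient flow.

**Notation.** We write $a\vee b$ for the larger and $a\wedge b$ for the smaller of two numbers, and $a_+=a\vee0$.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with nodes $1,\dots,N$ and $E$ edges. The edge weights $w_{ij}$ are positive integers with sum $W$. The graph is *unweighted* if all weights equal one. For $S\subseteq\mathcal V$, let $c(S)$ be the total weight of the edges leaving $S$.

We observe labels $y_i\in\mathbb R$ on a set $\mathcal M$ of $M\ge1$ nodes. For $\lambda>0$, the graph fused Lasso is

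$$\hat x(\lambda)\in\operatorname*{argmin}_{x\in\mathbb R^N}\ \frac12\sum_{i\in\mathcal M}(x_i-y_i)^2+\lambda\|x\|_{\rm TV},\qquad \|x\|_{\rm TV}=\sum_{\{i,j\}\in\mathcal E}w_{ij}|x_i-x_j|.\tag{1}$$

The TV minimization problem of [1] is the limit $\lambda\to0$.

Clipping $x$ to $[y_{\min},y_{\max}]$ does not increase the objective, so a solution exists in this box. Its restriction to $\mathcal M$ is unique by strict convexity. By compactness and uniqueness, this restriction is continuous in $\lambda$. We call it the *path*. A *knot* is a point with no neighbourhood on which the path is affine. Our goal is to find the largest possible number of knots.

## III. Path Following via Minimum Cuts

A flow assigns numbers $f_{ij}=-f_{ji}$ to the edges. Its net outflow at node $i$ is $(\operatorname{div}f)_i=\sum_jf_{ij}$. The subgradient condition for (1) takes the following known form [2], [9].

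**Proposition 1.** *A vector $x$ solves (1) if and only if there is a flow such that*

- *$|f_{ij}|\le\lambda w_{ij}$ on every edge,*
- *$f_{ij}=\lambda w_{ij}$ whenever $x_i>x_j$,*
- *$(\operatorname{div}f)_i=y_i-x_i$ for $i\in\mathcal M$, and $(\operatorname{div}f)_i=0$ otherwise.*

Joining one extra node to $\mathcal M$ turns this flow into a circulation on an augmented graph, as in [1].

Summing the certificate over a node set gives the known link between TV and minimum cuts [10], [11]. Define

$$h_S(\lambda,t)=\sum_{i\in S\cap\mathcal M}(y_i-t)-\lambda c(S),\qquad F(\lambda,t)=\max_{S\subseteq\mathcal V}h_S(\lambda,t).$$

One minimum cut computation finds a maximizer. The *level sets* of a vector $x$ at height $t$ are $\{i:x_i>t\}$ and $\{i:x_i\ge t\}$.

**Proposition 2.** *Let $\hat x$ solve (1). Every set $S$ satisfies*

$$\sum_{i\in S\cap\mathcal M}(y_i-\hat x_i)\le\lambda c(S),\tag{2}$$

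*with equality for the level sets of $\hat x$. Moreover,*

$$F(\lambda,t)=\sum_{i\in\mathcal M}(\hat x_i-t)_+.\tag{3}$$

*A labeled node $i$ has $\hat x_i>t$ if and only if every maximizer of $h_S(\lambda,t)$ contains it. It has $\hat x_i<t$ if and only if no maximizer contains it.*

*Proof.* The left side of (2) is the net flow out of $S$, and all edges leaving a level set are saturated. This proves (2) and its equality case. Hence

$$h_S(\lambda,t)\le\sum_{i\in S\cap\mathcal M}(\hat x_i-t)\le\sum_{i\in\mathcal M}(\hat x_i-t)_+.$$

Both level sets at height $t$ attain equality throughout. Any set attaining equality contains all labeled nodes above $t$ and none below $t$. ∎

Let $\lambda_{\max}=M(y_{\max}-y_{\min})+1$. For $\lambda\ge\lambda_{\max}$, the path equals the mean label of each connected component, since the residuals can be routed along spanning trees. It therefore suffices to compute $F$ on the rectangle $\mathcal R=[0,\lambda_{\max}]\times[y_{\min}-1,y_{\max}+1]$. We use the two-parameter form [13] of the Eisner–Severance method [12].

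> **Algorithm 1: Complete path of (1)**
>
> **Input:** graph $\mathcal G$ and labels $\{y_i\}_{i\in\mathcal M}$.
>
> 1. Set $\mathcal L=\{\emptyset\}$.
> 2. Divide $\mathcal R$ into the closed cells on which $F_{\mathcal L}=\max_{S\in\mathcal L}h_S$ is affine. Stop if all cell vertices are confirmed.
> 3. Compute a maximizer $S$ at an unconfirmed vertex. If $h_S>F_{\mathcal L}$ there, add $S$ to $\mathcal L$. Otherwise confirm the vertex. Return to step 2.
>
> **Output:** $\hat x_i(\lambda)$ is the largest $t$ such that $(\lambda,t)$ lies in a cell whose set contains $i$.

**Proposition 3.** *Algorithm 1 returns the path after $O(MW+M)$ minimum cuts.*

*Proof.* Each listed set has the largest label sum among all sets with the same pair $(|S\cap\mathcal M|,c(S))$. So every added set has a new pair, and $|\mathcal L|\le(M+1)(W+1)$. A confirmed vertex stays an extreme point of the epigraph of $F_{\mathcal L}$ over $\mathcal R$ as $\mathcal L$ grows. By Euler's formula, there are $O(|\mathcal L|)$ such points. This bounds the number of cuts.

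At termination, the convex function $F\ge F_{\mathcal L}$ agrees with $F_{\mathcal L}$ at the vertices of every cell, and hence everywhere on $\mathcal R$. The output is correct by Proposition 2. ∎

## IV. How Many Knots Can There Be?

The following theorem answers this question. Its four parts are proved in Subsections A–D.

**Theorem 1.**

1. *The path of (1) has at most $2(M-1)W$ knots. On an unweighted graph it thus has at most $2(N-1)E$ knots.*
2. *Let $N$ be sufficiently large and $N\le E\le\binom N2$. Some fully labeled unweighted graph with $N$ nodes and at most $E$ edges has at least $NE/300$ knots.*
3. *The fully labeled unweighted $n\times n$ grid, with $N=n^2$, has $(1/36-o(1))N^2$ or more knots for suitable labels. It never has more than $4N^2$.*
4. *For every $J\ge1$, some fully labeled weighted graph with $2J+2$ nodes has at least $2^J-2$ knots.*

Part 4 shows that no polynomial in $N$ alone bounds the weighted case. It is the fused Lasso version of Carstensen's exponential lower bound for parametric minimum cuts [14].

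### A. A potential with integer slopes

Integer coefficients have been used before to count the regions of a parametric problem, notably in sequence alignment [15]. We apply this principle through a single convex function.

For $z\in\mathbb R^M$, let $\Lambda_k(z)$ be the sum of its $k$ largest entries, with $\Lambda_0=0$. Put

$$\Phi(z)=\sum_{i,j}z_i\vee z_j=\sum_{k=1}^M\big(\Lambda_{k-1}(z)+\Lambda_k(z)\big).$$

Let $0=k_0<\dots<k_r=M$ be the sizes of the level sets of $z$. Between consecutive sizes, $\Lambda_k$ is affine in $k$. Therefore

$$\Phi(z)=\sum_{j=1}^r(k_j-k_{j-1})\big(\Lambda_{k_{j-1}}(z)+\Lambda_{k_j}(z)\big).\tag{4}$$

*Proof of part 1.* Write $\Lambda_k(\lambda)$ and $\Phi(\lambda)$ for these quantities along the path. By (3),

$$\Lambda_k(\lambda)=\min_t\Big[kt+\sum_{i\in\mathcal M}(\hat x_i-t)_+\Big]=\min_t\,[kt+F(\lambda,t)].$$

The function $F$ is a maximum of finitely many affine functions. So each $\Lambda_k$, and hence $\Phi$, is convex and piecewise linear with finitely many pieces.

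Let $I$ be an open interval on which $\Phi$ is affine. A sum of convex functions is affine only if each summand is. Thus every $\Lambda_k$ is affine on $I$, and so are the sorted entries $\Lambda_k-\Lambda_{k-1}$. The gap between consecutive sorted entries is affine and nonnegative, so it is either zero throughout $I$ or positive throughout $I$. By continuity, each labeled node follows one of these lines throughout $I$. Hence $I$ contains no knot, and the level sets $U_0\subset\dots\subset U_r$ of the path are constant on $I$.

By the equality case of (2),

$$\Lambda_{k_j}(\lambda)=\sum_{i\in U_j}y_i-\lambda c_j,\qquad c_j\in\{0,\dots,W\},\quad c_0=c_r=0.$$

This equation shows that the integer $c_j$ is continuous in $\lambda$, so it is constant on $I$. By (4), the slope of $\Phi$ on $I$ is an integer.

By interpolation, every $\Lambda_k$ has slope in $[-W,0]$, while $\Lambda_0$ and $\Lambda_M$ are constant. So the slope of $\Phi$ lies in $[-2(M-1)W,0]$. Every knot is a breakpoint of the convex function $\Phi$, and each breakpoint raises its slope by at least one. ∎

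### B. Almost saturated flows

For the lower bounds, we show that a short stretch of the path can reproduce an isotonic regression with moving data.

**Definition 1.** An *ordered system* consists of an orientation $(\mathcal U,\mathcal A)$ of a simple graph and data $a(\tau)=b+\tau v\in\mathbb R^{\mathcal U}$. We call $v_i$ the *velocity* of node $i$. The *trajectory* $z(\tau)$ is the Euclidean projection of $a(\tau)$ onto

$$\{z:\ z_i\ge z_j\text{ for all arcs }(i,j)\in\mathcal A\}.$$

A set $S\subseteq\mathcal U$ is *closed* if no arc enters it.

The optimality conditions of the projection provide multipliers $g\ge0$ on the arcs with

$$z=a+\operatorname{div}g,\qquad g_{ij}=0\text{ whenever }z_i>z_j.\tag{5}$$

Summing (5) over a closed set gives $\sum_Sa_i\le\sum_Sz_i$, with equality for level sets. The argument of Proposition 2 then gives the following rule.

**Level rule.** Consider the closed sets that maximize $\sum_{i\in S}a_i(\tau)$. Then $z_u(\tau)>0$ if and only if all of them contain $u$, and $z_u(\tau)<0$ if and only if none does.

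**Definition 2.** An unweighted graph $\mathcal G$ *realizes* an ordered system if two conditions hold. First, $\mathcal U\subseteq\mathcal V$, and the edges within $\mathcal U$ are exactly those underlying $\mathcal A$. Second, the nodes outside $\mathcal U$, called *anchors*, have signs $\sigma_j=\pm1$ such that

$$v_i=\operatorname{indeg}_{\mathcal A}(i)-\operatorname{outdeg}_{\mathcal A}(i)+\sum_{\text{anchors }j\text{ adjacent to }i}\sigma_j\qquad(i\in\mathcal U).\tag{6}$$

**Proposition 4.** *Suppose $\mathcal G$ realizes an ordered system, and let $T>0$. There are $\varepsilon>0$ and labels on all nodes such that $\hat x_i(1+\varepsilon\tau)=\varepsilon z_i(\tau)$ for all $i\in\mathcal U$ and $|\tau|\le T$.*

*Proof.* After cancelling flow around directed cycles, the multipliers in (5) satisfy $g_{ij}\le\|z-a\|_1$. They are therefore bounded for $|\tau|\le T$. Choose $\varepsilon$ such that $\varepsilon T$, $\varepsilon g_{ij}$ and $\varepsilon|z_i|$ are at most $1/2$ on this range. Set

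$$y_i=\varepsilon b_i-v_i\quad(i\in\mathcal U),\qquad y_j=4Wj\sigma_j\quad(j\text{ an anchor}).$$

Let $\lambda=1+\varepsilon\tau\in[1/2,3/2]$. On each arc put $f_{ij}=\lambda-\varepsilon g_{ij}\in[0,\lambda]$. On every other edge send flow $\lambda$ downhill, where anchor $j$ has height $y_j$ and the nodes of $\mathcal U$ have height zero. Define $x=y-\operatorname{div}f$.

On $\mathcal U$, equation (6) gives $\operatorname{div}f=-\lambda v-\varepsilon\operatorname{div}g$. Hence $x=\varepsilon(b+\tau v+\operatorname{div}g)=\varepsilon z$ there. Every arc has $x_i\ge x_j$, and by (5) it is saturated if $x_i>x_j$.

Each anchor satisfies $|x_j-y_j|\le3W/2$. Anchor labels differ from one another and from zero by at least $4W$. So the flow on every remaining edge also runs downhill for $x$. By Proposition 1, $x$ solves (1). ∎

We say that a node $u$ has *$K$ sign changes* if $z_u$ takes nonzero values of alternating sign at times $\tau_0<\dots<\tau_K$. The next construction turns each sign change into many knots.

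**Proposition 5.** *Suppose $u$ has $K$ sign changes. Add a "ramp" of nodes $r_1,\dots,r_L$, with arcs $(r_1,u)$ and $(r_{l+1},r_l)$ and constant data $a_{r_l}=\eta l$. For sufficiently small $\eta>0$, the new trajectory has at least $KL$ knots.*

*Proof.* First let $\eta=0$. The ramp then has zero data, and every old closed set extends to a new closed set. By the level rule, the signs of $z_u(\tau_k)$ are unchanged. Projections are continuous. Hence, for small $\eta>0$, these values are alternately below $0$ and above $\eta L$.

Given $z_u$, the best feasible ramp values are $z_{r_l}=z_u\vee\eta l$. Fix $k$ and $l$. The nonnegative function $z_{r_l}-\eta l$ vanishes near one end of $[\tau_{k-1},\tau_k]$ and is positive near the other. Its zero set has a boundary point inside this interval. The function is not locally affine at that point, and $z_u=\eta l$ there. Different pairs $(k,l)$ therefore give different knots. ∎

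### C. The square grid

*Proof of part 3.* The upper bound follows from part 1, since $E\le2N$.

For the lower bound, take a path on nodes $1,\dots,K$ and direct each edge from its odd to its even endpoint. We call this a *fence*. Define

$$\ell_0=0,\qquad \ell_k(\tau)=2(-1)^k(\tau-2k)\quad(k\ge1),\qquad a_k=\ell_k-\ell_{k-1}.$$

The velocities are $v_1=-2$ and $v_k=4(-1)^k$ for $k\ge2$.

*Sign changes.* On the subpath $k,\dots,K$, let $m_k$ be the largest data sum of a closed set containing $k$, minus the largest data sum of one avoiding $k$. Then $m_K=a_K$. For $k<K$, we have $m_k=a_k+(m_{k+1}\vee0)$ if $k$ is odd, and $m_k=a_k+(m_{k+1}\wedge0)$ if $k$ is even. With $R_k=\ell_{k-1}+m_k$, this reads

$$R_K=\ell_K,\qquad R_k=\ell_k\vee R_{k+1}\ \ (k\text{ odd}),\qquad R_k=\ell_k\wedge R_{k+1}\ \ (k\text{ even}).$$

Let $\tau=2h+1$ with $1\le h\le K$. Then $\ell_h=\ell_{h+1}=2(-1)^h$, which gives $R_h=2(-1)^h$. For $k<h$, we have $\ell_k\le-2$ if $k$ is odd and $\ell_k\ge2$ if $k$ is even. These steps leave the value unchanged, so $m_1=2(-1)^h$. By the level rule, node $1$ has $K-1$ sign changes.

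Attach a ramp of length $L$ to node $1$. The resulting system is a path with $K+L$ nodes, and its trajectory has at least $(K-1)L$ knots.

*Embedding.* Let $n\ge6$. Take columns $2,\dots,n-1$ of the grid rows $2,5,\dots,3\lfloor n/3\rfloor-1$. Join consecutive rows alternately at their right and left ends. This gives an induced path of $n\lfloor n/3\rfloor-2$ nodes, each of degree four in the grid. Lay the system along it with $|K-L|\le1$.

An anchor touches two path nodes only on the inside of a corner, and every path node touches at most one such shared anchor. Give all anchors adjacent to fence node $k$ the sign $(-1)^k$. This is consistent: the grid is bipartite, so fence nodes with a common neighbour have the same parity. Equation (6) now gives $v_1=-2$ and $v_k=4(-1)^k$ for $k\ge2$.

Give any remaining shared anchors the sign $+$. Each ramp node then has at most one anchor with a fixed sign. Complete the signs to $(+,-)$ at $r_l$ for $l<L$, and to $(+,+,-)$ at $r_L$. All ramp velocities are then zero. The other anchors receive arbitrary signs.

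So the grid realizes the system. Since $K,L=(1/6-o(1))N$, Proposition 4 gives the claim. ∎

### D. Dense and weighted graphs

The fence spends one node per sign change. Dense graphs require more sign changes than nodes, so we use a binary counter in the spirit of [14]. The feature we need is that the sum of the absolute velocities is only linear in the number of sign changes.

For $0\le i,j<J$ with $i\ne j$, put $T_j=2^{(J+2)j}$ and $\gamma_{ij}=2^{i\wedge j}T_{i\vee j}$. For $\alpha,\beta\in\{0,1\}^J$, define

$$\Psi_\tau(\alpha,\beta)=\sum_j\big(2^j\tau-T_j/2\big)(\alpha_j+\beta_j)-\sum_{i\ne j}\gamma_{ij}\alpha_i\beta_j.$$

**Proposition 6.** *Let $d\in\{0,1\}^J$ and $\tau=\sum_jd_jT_j$. The unique maximizer of $\Psi_\tau$ is $\alpha=\beta=d$.*

*Proof.* Take a maximizer and use downward induction on $j$. Suppose $\alpha_i=\beta_i=d_i$ for all $i>j$. The coefficient of $\beta_j$ is then

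$$2^j\sum_{i\le j}d_iT_i-\frac{T_j}2-T_j\sum_{i<j}2^i\alpha_i.$$

If $d_j=1$, it is at least $2^jT_j-T_j/2-(2^j-1)T_j>0$. If $d_j=0$, it is at most $2^j\sum_{i<j}T_i-T_j/2\le-T_j/4$. Hence $\beta_j=d_j$, and $\alpha_j=d_j$ by symmetry. ∎

These $2^J$ times are ordered like the binary numbers $d$. The digit $d_0$ therefore alternates along them.

*Proof of part 2.* We encode $\Psi_\tau$ by closed sets, using the selection gadget of Rhys [16]. Take nodes $p_j$, $q_j$ and $e_{ij}$ for $i\ne j$, with arcs $(e_{ij},p_i)$ and $(e_{ij},q_j)$. Their data are

$$a_{p_j}=2^j\tau-\frac{T_j}2,\qquad a_{q_j}=-2^j\tau+\frac{T_j}2+\sum_{i\ne j}\gamma_{ij},\qquad a_{e_{ij}}=-\gamma_{ij}.$$

Let $\alpha_j$ indicate $p_j\in S$, and let $\beta_j$ indicate $q_j\notin S$. Given $\alpha$ and $\beta$, the best closed set contains $e_{ij}$ exactly when it contains $p_i$ or $q_j$. Its data sum is $\Psi_\tau(\alpha,\beta)$ plus a term independent of $\alpha$ and $\beta$. By Proposition 6 and the level rule, $p_0$ has $2^J-1$ sign changes.

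Let $L=\lfloor N/4\rfloor$ and choose $J$ with $E/64<2^J\le E/32$. Extend each $p_j$ and each $q_j$ to its own directed cycle of $3+\lceil2^j/L\rceil$ nodes, with $b_i=0$ on the new nodes. A closed set contains all or none of a directed cycle. So we may spread the velocity $\pm2^j$ over the cycle in any way without affecting the sign changes. Attach a ramp of length $L$ to $p_0$.

To satisfy (6), add $L$ anchors of each sign. Join each $e_{ij}$ to two positive anchors and $r_L$ to one. The arcs contribute between $0$ and $J$ to the total velocity of each cycle. Correcting this total to $\pm2^j$ takes at most $2^j+J$ edges to anchors of one sign. At least $2^j+3L$ distinct such edges are available, which suffices for large $N$.

The cycles contain at most $8J+2^{J+1}/L\le(1/8+o(1))N$ nodes. The graph therefore has at most

$$3L+J^2+(1/8+o(1))N\le N$$

nodes, and at most

$$L+(1/8+o(1))N+2^{J+1}+O(J^2)\le E$$

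edges. Add isolated nodes to reach $N$. Propositions 4 and 5 give at least $L(2^J-1)\ge NE/300$ knots for large $N$. ∎

*Proof of part 4.* Use nodes $p_j,q_j,s^+,s^-$ with labels $2^j,-2^j,R,-R$. For a set $S$ with indicator $\chi$, define $\alpha$ and $\beta$ as above. We choose edge weights such that every $S$ containing $s^+$ but not $s^-$ satisfies

$$c(S)=\sum_j\big(2^j+T_j/2\big)(\alpha_j+\beta_j)+\sum_{i\ne j}\gamma_{ij}\alpha_i\beta_j+\text{const}.$$

This is possible because $2\alpha_i\beta_j=|\chi(p_i)-\chi(q_j)|+\chi(p_i)-\chi(q_j)$. Each absolute value is represented by an edge $\{p_i,q_j\}$. Each remaining linear term is represented by an edge to $s^-$ or $s^+$, according to its sign.

Take $R>W$, $\tau\ge0$ and $\lambda=1/(\tau+1)$. Every maximizer of $h_S(\lambda,0)$ then contains $s^+$ and avoids $s^-$. On such sets, $h_S(\lambda,0)/\lambda$ equals $\Psi_\tau$ plus a term independent of $S$. By Propositions 2 and 6, $\hat x_{p_0}$ changes sign $2^J-1$ times, which requires at least $2^J-2$ knots. Doubling all weights makes them integers and only rescales $\lambda$. ∎

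### E. The gradient flow

A second way to pass from fine to coarse clusters is the TV gradient flow

$$\dot x\in-\partial\|x\|_{\rm TV},\qquad x(0)=y\in\mathbb R^N.$$

Its solution is unique and piecewise linear, but generally differs from the path of (1) [17]. The potential $\Phi$ also counts its knots, when applied to the velocity. The comparison step below is the classical majorization property of minimum-norm flows [18], see also [17].

**Theorem 2.** *The TV gradient flow has at most $2(N-1)W$ knots.*

*Proof.* The subgradients at $x$ are the vectors $\operatorname{div}f$ with $|f_{ij}|\le w_{ij}$ and with $f_{ij}=w_{ij}$ whenever $x_i>x_j$. Let $s=\operatorname{div}f$ be the one of least Euclidean norm. If an edge has $x_i=x_j$ and $s_i>s_j$, then $f_{ij}=-w_{ij}$, since otherwise decreasing $f_{ij}$ would reduce the norm. This has two consequences.

First, $s$ remains a subgradient at $x-\tau s$ for small $\tau>0$. We follow this line as long as that holds, which is a closed interval of times, and restart at its endpoint if there is one.

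Second, every edge leaving a level set $S$ of $s$ carries its smallest admissible flow, which is an integer. So $\sum_Ss_i$ is an integer, and it is at most $\sum_S\tilde s_i$ for any subgradient $\tilde s$ at $x$. By (4), $\Phi(s)$ is an integer. It lies in $[0,2(N-1)W]$, because $0\le\Lambda_k(s)\le W$ and $\Lambda_N(s)=0$.

We also have $\Lambda_k(s)\le\Lambda_k(\tilde s)$ whenever $k$ is the size of a level set of $s$. This extends to all $k$, since $\Lambda_k(s)$ is affine between those sizes and $\Lambda_k(\tilde s)$ is concave in $k$. If $\tilde s\ne s$, the norms differ, so one of these inequalities is strict and $\Phi(s)<\Phi(\tilde s)$.

At a restart, the old vector is still a subgradient. It differs from the new one, since otherwise the line could have been continued. Thus $\Phi$ drops by at least one at each restart. After at most $2(N-1)W$ restarts, we have constructed the solution for all times. ∎

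We do not know whether Theorem 2 is tight. Also, Theorem 1 counts the knots of the estimate itself. The dual algorithm of [3] can take additional steps at which only the certifying flow changes, and we do not bound those.

## V. Numerical Example

We illustrate the construction of Subsection C with $K=3$, $L=2$ and $\eta=0.1$. The fence data are $4-2\tau$, $4\tau-12$ and $20-4\tau$, and the ramp data are $0.1$ and $0.2$. Solving (5) by hand gives the following trajectory. Every node outside the listed cluster equals its own datum.

| Range of $\tau$ | Cluster of node 1 | Value |
|---|---|---|
| up to $1.85$ | $\{1,r_1,r_2\}$ | $(4.3-2\tau)/3$ |
| $1.85$ to $1.95$ | $\{1,r_1\}$ | $(4.1-2\tau)/2$ |
| $1.95$ to $8/3$ | $\{1\}$ | $4-2\tau$ |
| $8/3$ to $4.1$ | $\{1,2\}$ | $\tau-4$ |
| $4.1$ to $4.25$ | $\{1,2,r_1\}$ | $(2\tau-7.9)/3$ |
| $4.25$ to $877/180$ | $\{1,2,r_1,r_2\}$ | $(2\tau-7.7)/4$ |
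| $877/180$ to $5.65$ | $\{1,2,3,r_1,r_2\}$ | $(12.3-2\tau)/5$ |
| $5.65$ to $5.85$ | $\{1,2,3,r_1\}$ | $(12.1-2\tau)/4$ |
| from $5.85$ | $\{1,2,3\}$ | $(12-2\tau)/3$ |

Each new fence node reverses the direction of the cluster. The cluster then collects or releases the whole ramp, one node at a time. By Proposition 4, the same sequence of merges and splits occurs in the fused Lasso path on a grid.
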